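# A Short Proof of the Decomposition of Polynomial Constraints in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Kang and Tian's result that the polynomial constraints on the interventional distributions of a causal Bayesian network can be computed one c-component at a time. The only algebra needed is the choice of a vector space basis. The proof also gives a decomposition for graphs with edges inside their c-components. We then apply it to their formula for one observational and one interventional distribution. That formula is false as stated, and we give a counterexample with four binary variables. We prove that it is exact when the unmanipulated variables are all sinks or all sources, and that in general it holds after saturation by one linear form.

## 1 Introduction

A causal Bayesian network (BN) generates observational and experimental distributions from one set of parameters. These distributions therefore satisfy polynomial equations, against which the network can be tested. Finding all the equations is an implicitization problem. It was studied for observational data in [Geiger and Meek, 1998, Garcia *et al.*, 2005], and for interventions in [Kang and Tian, 2007], which we cite as KT.

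Later work describes the equations up to saturation, for soft interventions without hidden variables [Duarte and Solus, 2020] and for birationally parametrized models [Boege and Solus, 2024]. We know of no later proof of the exact decompositions in KT, which are of two kinds.

(i) *With hidden variables.* The main result, KT Propositions 3 and 4, reduces the problem by explicit sum and product relations. When no c-component contains an edge, one separate problem remains for each c-component.

(ii) *Without hidden variables.* KT Lemma 1 lists generators for the constraints on a pair $P(v), P_t(v)$ when no unmanipulated variable is an ancestor of another.

For (i), KT quote two lemmas of [Tian and Pearl, 2002], eliminate one unknown at a time, and assert in an example that maps with disjoint parameters can be treated separately. The only proof they write out is that of (ii). It adjoins the model parameters, rewrites the generators of the resulting ideal, and eliminates the parameters again.

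We keep their relations and their idea of separating parameters, but replace all the elimination by one lemma on linear independence. This proves (i) at full strength (Theorem 1). The whole proof consists of Lemma 1 and Section 4.2, and it relies on no cited result. Statement (ii) cannot be proved as it stands (Proposition 1), but the same lemma proves a corrected version in a few lines (Proposition 2).

## 2 Preliminaries and Problem Statement

### 2.1 Networks and Interventions

Let $G$ be a directed acyclic graph with observed vertices $V=\{V_1,\dots,V_n\}$ and hidden vertices $U_1,\dots,U_{n'}$. As in KT, all domains are finite and hidden vertices have no parents. Write $pa_i$ and $u^i$ for values of the observed and hidden parents of $V_i$.

The model parameters $q^i_{v_ipa_iu^i}$ and $r^j_{u_j}$ stand for $P(v_i|pa_i,u^i)$ and $P(u_j)$. A *row* is the list of parameters for one vertex and one value of its parents. The last entry of each row is defined as one minus the sum of the others. The remaining entries form a set $M$ of independent indeterminates.

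An intervention $T=t$, with $T\subsetneq V$, leaves the set $H=V\setminus T$ unmanipulated. For $v$ consistent with $t$, the probability $P_t(v)$ is

$$Q_v[H]=\sum_u\ \prod_{V_i\in H}q^i_{v_ipa_iu^i}\prod_j r^j_{u_j}\ \in\ \mathbb R[M]. \tag{1}$$

We represent this probability by an unknown, written $p^t_v$ or $p_v[H]$. When $T=\emptyset$ we write $p_v$.

Join two vertices of $H$ if they share a hidden parent. The resulting connected components are the *c-components* of $H$, and $H$ is *c-connected* if there is only one. A subset $H\subseteq H'$ is *ancestral in* $H'$ if no vertex of $H'\setminus H$ has a child in $H$.

### 2.2 Problem

Let $\boldsymbol P_{intv}$ be a set of interventional distributions and $J$ the set of their unknowns. The set of all interventional distributions, including $P(v)$, is denoted by $\boldsymbol P_*$. The polynomial constraints on $\boldsymbol P_{intv}$ form the kernel of

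$$\Psi:\mathbb R[J]\to\mathbb R[M],\qquad p_v[H]\mapsto Q_v[H]. \tag{2}$$

Without hidden variables this map is called $\Phi$. We wish to express the kernel through the kernels of restrictions of the map. In a sum of ideals, the kernel of a restriction stands for the ideal it generates in $\mathbb R[J]$.

### 2.3 Ideals and Disjoint Parameters

The next lemma is a form of the textbook fact that a tensor product of injective linear maps is injective, familiar from products of affine varieties.

**Lemma 1** *Let $R_1,\dots,R_l$ be subalgebras of $\mathbb R[J]$ with $\Psi(R_i)\subseteq\mathbb R[M_i]$, where $M_1,\dots,M_l\subseteq M$ are disjoint. Let $K\subseteq\ker(\Psi)$ be an ideal containing every $R_i\cap\ker(\Psi)$. If $g\in\ker(\Psi)$ is congruent modulo $K$ to a polynomial in elements of $R_1,\dots,R_l$, then $g\in K$.*

*Proof.* Choose $E_i\subseteq R_i$ that $\Psi$ maps bijectively onto a vector space basis of $\Psi(R_i)$. Then $E_i$ spans $R_i$ modulo $R_i\cap\ker(\Psi)$, so

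$$g\equiv\sum_{e\in E_1\times\dots\times E_l}\lambda_e\,e_1\cdots e_l \pmod K$$

with finitely many nonzero $\lambda_e\in\mathbb R$. Applying $\Psi$ gives $\sum_e\lambda_e\Psi(e_1)\cdots\Psi(e_l)=0$. Give arbitrary values to the parameters outside $M_l$. Since $\Psi(E_l)$ is linearly independent, the coefficient of each $\Psi(e_l)$ vanishes identically. Repeating this for $M_{l-1},\dots,M_1$ shows that every $\lambda_e$ is zero. ∎

## 3 Networks with No Hidden Variables

This section concerns KT Lemma 1 and is not used in Section 4.

### 3.1 Two Interventional Distributions

Let $\boldsymbol P_{intv}=\{P(v),P_t(v)\}$, and suppose that no vertex of $B=V\setminus T$ is an ancestor of another. Let $\Phi'$ and $\Phi''$ be the restrictions of $\Phi$ to the unknowns of $P(v)$ and of $P_t(v)$.

Fix a partition $T=W_1\cup W_2$ such that all parents of vertices in $B\cup W_2$ lie in $W_2$. Equivalently, some topological order lists $W_2$, then $B$, then $W_1$. Such a partition exists: take $W_1$ to be the set of proper descendants of $B$. This is part (i) of KT Lemma 1.

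Write $v=(a,b,c)$ for the values of $W_1,B,W_2$, and $p^t_b$ for the unknowns of $P_t(v)$. Let $S(c)$ be the set of vertices of $B$ whose parents take the same values in $c$ as in $t$. Define the marginals

$$m_{bc}=\sum_a p_{abc},\qquad y_{bc}=\sum_{b_{S(c)}}m_{bc},\qquad x^i_{b_i}=\sum_{b\setminus b_i}p^t_b, \tag{3}$$

and the ideal

$$K=\ker(\Phi')+\ker(\Phi'')+\Big\langle m_{bc}-y_{bc}\prod_{V_i\in S(c)}x^i_{b_i}\ :\ \forall b,c\Big\rangle. \tag{4}$$

Part (ii) of KT Lemma 1 asserts that $\ker(\Phi)=K$.

We have corrected one evident slip here. KT's equation (30) forms $x^i_{b_i}$ by summing over $S(c)\setminus\{V_i\}$ only, which does not give a valid constraint when $\emptyset\ne S(c)\ne B$. The two versions coincide when $|B|=1$, as in the example below.

### 3.2 A Counterexample

Consider the network on four binary variables with edges

$$V_4\to V_3\to V_2\to V_1,\qquad V_4\to V_1. \tag{5}$$

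Let $t$ set $V_1,V_3,V_4$ to $1$, so that $B=\{V_2\}$. The topological order is unique, which forces $W_1=\{V_1\}$ and $W_2=\{V_3,V_4\}$. Write $x_j$ for the unknown $P_t(V_2=j)$. Then

$$\Phi(p_{ijkl})=\alpha_{i|jl}\,\beta_{j|k}\,\gamma_{kl},\qquad \Phi(x_j)=\beta_{j|1},$$

where $\alpha=q^1$, $\beta=q^2$ and $\gamma_{kl}=q^3_{kl}q^4_l$. With $+$ marking a summed index,

$$K=\ker(\Phi')+\langle x_1+x_2-1\rangle+\langle p_{+j1l}-x_j\,p_{++1l}:\forall j,l\rangle. \tag{6}$$

**Proposition 1** *For the network (5), the polynomial*

$$h=x_1\,p_{1121}\,p_{1211}\,p_{+222}-x_2\,p_{1221}\,p_{1111}\,p_{+122}$$

*lies in $\ker(\Phi)$, but no power of it lies in $K$.*

*Proof.* Both terms of $h$ have the image

$$\alpha_{1|11}\alpha_{1|21}\,\beta_{1|1}\beta_{2|1}\beta_{1|2}\beta_{2|2}\,\gamma_{11}\gamma_{21}\gamma_{22},$$

so $\Phi(h)=0$. For $\varepsilon\neq0$, take the real parameter values

$$q^4_1=\varepsilon,\quad q^3_{11}=\tfrac12,\quad q^3_{12}=0,\quad \beta_{j|k}=\tfrac12,\quad \alpha_{1|j1}=4/\varepsilon,\quad \alpha_{1|j2}=1.$$

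They produce the table

$$p_{1jk1}=1,\qquad p_{2jk1}=\varepsilon/4-1,\qquad p_{1j22}=(1-\varepsilon)/2\qquad(\forall j,k),$$

with all other entries zero. Every element of $\ker(\Phi')$ vanishes on these tables, and hence on their limit $p^*$ as $\varepsilon\to0$. Every $p^*_{+j1l}$ is zero. By (6), $K$ therefore vanishes at $p=p^*$, $(x_1,x_2)=(1,0)$. At that point $h=1/2$. ∎

The step that fails in KT's proof is the second equality of their equation (58). It eliminates the model parameters from three ideals separately, although the third ideal shares unknowns with the other two.

### 3.3 The Corrected Formula

We return to the general setting of Section 3.1. Let $c_0$ be the value that $t$ gives to $W_2$, and let $\sigma=\sum_b m_{bc_0}$ be the linear form representing $P(c_0)$. The saturation $K:\sigma^\infty$ is the set of all $g$ with $\sigma^Ng\in K$ for some $N$.

**Proposition 2** *We have $K\subseteq\ker(\Phi)$, and the following hold.*

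*(i) Every element of $\ker(\Phi)$ that is a polynomial in the $m_{bc}$ and $p^t_b$ lies in $K$. In particular, $\ker(\Phi)=K$ if $W_1=\emptyset$.*

*(ii) $\ker(\Phi)=K:\sigma^\infty$. In particular, $\ker(\Phi)=K$ if $W_2=\emptyset$.*

*(iii) A pair of probability distributions is induced by the network if and only if it is a zero of $K$.*

The proof is in the Appendix. Part (i) covers the application that KT make of their lemma, their equation (31). Part (iii) shows that $K$ is still a complete test on probability distributions.

## 4 Networks with Hidden Variables

### 4.1 Sum and Product Relations

KT's procedure **PolyRelations** passes twice through the unknowns in $J$.

**Step 1.** If $H$ has c-components $H_1,\dots,H_k$ with $k\ge2$, discard $p_v[H]$ and record

$$p_v[H]-\prod_j p_v[H_j]. \tag{7}$$

**Step 2.** If $p_v[H]$ remains and $H$ is ancestral in some $H'\supsetneq H$, discard $p_v[H]$ and record

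$$p_v[H]-\sum_{h'\setminus h}p_v[H']. \tag{8}$$

A step is taken only when the unknowns in the product or sum belong to $J$ and have not yet been discarded. This requirement, and the conditions $k\ge2$ and $H'\neq H$, are implicit in KT's pseudocode and are followed in their worked example. The order of the unknowns and the choice of $H'$ are arbitrary. The output is the set $J'$ of remaining unknowns and the ideal $I$ generated by the recorded polynomials.

For example, take $\boldsymbol P_*$ for the chain $V_3\to V_2\to V_1$ with a hidden common parent of $V_1$ and $V_3$. Step 1 discards the unknowns for $V$, $\{V_1,V_2\}$ and $\{V_2,V_3\}$. Step 2 discards those for $\{V_1\}$ and $\{V_3\}$. What remains belongs to the two c-components $\{V_1,V_3\}$ and $\{V_2\}$.

### 4.2 Decomposing the Implicitization Problem

**Theorem 1** *Let $J'$ and $I$ be the output of* **PolyRelations**, *and let $C_1,\dots,C_l$ be the c-components of $V$.*

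*(i) For any $\boldsymbol P_{intv}$, let $\Psi'$ be the restriction of $\Psi$ to $\mathbb R[J']$. Then*

$$\ker(\Psi)=\ker(\Psi')+I. \tag{9}$$

*(ii) For $\boldsymbol P_{intv}=\boldsymbol P_*$, let $J_i=\{p_v[H]\in J':H\subseteq C_i\}$, and let $\Psi_i$ be the restriction of $\Psi$ to $\mathbb R[J_i]$. Then*

$$\ker(\Psi)=\ker(\Psi_1)+\dots+\ker(\Psi_l)+I. \tag{10}$$

*(iii) In (ii), if no edge joins two vertices of $C_i$, then $J_i$ consists exactly of the unknowns $p_v[C_i]$ of the distributions $P_{v\setminus c_i}(v)$.*

Part (i) is KT Proposition 3. Parts (ii) and (iii) give KT Proposition 4, and (ii) needs no assumption on edges.

*Proof.* In (1), a hidden variable with no child in $H$ sums out to $1$. So $Q_v[H]$ is a sum over the hidden parents of $H$ alone, and it involves only the rows of $H$ and of those parents.

Distinct c-components of $H$ share no hidden parent, so this sum factors over them. Thus $\Psi$ sends (7) to zero. For (8), sum $Q_v[H']$ over the vertices of $H'\setminus H$, children before parents. When its turn comes, each vertex occurs only in its own factor, which sums to $1$. The result is $Q_v[H]$. Hence $I\subseteq\ker(\Psi)$.

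Each discarded unknown is congruent modulo $I$ to a polynomial in unknowns that are discarded later or never. So every polynomial is congruent modulo $I$ to an element of $\mathbb R[J']$.

(i) Apply Lemma 1 to the single subalgebra $\mathbb R[J']$, taking for $K$ the right side of (9).

(ii) After Step 1 only c-connected sets remain, and each lies in one $C_i$. So $J'=J_1\cup\dots\cup J_l$. The images of $J_i$ involve only the rows of $C_i$ and of its hidden parents, and these sets of rows are disjoint for different $i$. Apply Lemma 1 to $R_i=\mathbb R[J_i]$, taking for $K$ the right side of (10).

(iii) No proper superset of $C_i$ is c-connected, so no $p_v[C_i]$ is ever discarded. If $C_i$ contains no edge, each of its proper subsets is ancestral in it. Step 2 therefore discards all remaining $p_v[H]$ with $H\subsetneq C_i$. ∎

## 5 Conclusion and Future Work

The decomposition over c-components follows from two summation identities and the linear independence of products in disjoint parameters. For two distributions without hidden variables, the same argument describes the constraints exactly once $W_1$ is summed out. Before that summation there can be further constraints, as Proposition 1 shows. We have not characterized the graphs for which (4) is the whole kernel when both $W_1$ and $W_2$ are nonempty.

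## Appendix: Proof of Proposition 2

Call a row *active* if it belongs to a vertex $V_i\in B$ and to the parent value $pa_i(t)$ given by $t$. Let $\gamma_c$ be the product of the parameters of the vertices of $W_2$ at $c$. Summing out children before parents gives

$$\Phi(m_{bc})=\gamma_c\prod_{V_i\in B}q^i_{b_ipa_i(c)},\qquad \Phi(y_{bc})=\gamma_c\prod_{V_i\in B\setminus S(c)}q^i_{b_ipa_i(c)},\qquad \Phi(x^i_{b_i})=q^i_{b_ipa_i(t)}.$$

Hence $K\subseteq\ker(\Phi)$. We also have $p^t_b-\prod_{V_i\in B}x^i_{b_i}\in\ker(\Phi'')$.

(i) Let $R_1$ be generated by the $y_{bc}$, and $R_2$ by the $p^t_b$. The image of $R_1$ involves no active row, and that of $R_2$ involves only active rows. Moreover, $R_1\cap\ker(\Phi)\subseteq\ker(\Phi')$ and $R_2\cap\ker(\Phi)=\ker(\Phi'')$. By (4), each $m_{bc}$ is congruent modulo $K$ to an element of $R_1$ times an element of $R_2$. Lemma 1 gives the claim. If $W_1=\emptyset$, the $m_{bc}$ are the $p_v$ themselves.

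(ii) We have $S(c_0)=B$ and $y_{bc_0}=\sigma$, so $\sigma p^t_b\equiv m_{bc_0}$ modulo $K$. If $g\in\ker(\Phi)$ has degree $N$, then $\sigma^Ng$ is thus congruent to a polynomial in the $p_v$ alone. That polynomial lies in $\ker(\Phi')$, so $\sigma^Ng\in K$. Conversely, $\sigma^Ng\in K$ implies $\gamma_{c_0}^N\Phi(g)=0$, and so $\Phi(g)=0$. If $W_2=\emptyset$, then $\sigma-1\in\ker(\Phi')$ and saturation has no effect.

(iii) Induced pairs are zeros of $K$ because $K\subseteq\ker(\Phi)$. For the converse we use the factorization theorem for a single distribution, in the form of [Garcia *et al.*, 2005, Theorem 3]: a probability distribution on which $\ker(\Phi')$ vanishes is produced by nonnegative model parameters.

Given a pair of distributions on which $K$ vanishes, choose such parameters for the first one. Replace the active row of each $V_i\in B$ by the marginal $x^i$ of the second. The new parameters produce the second distribution, since $p^t_b=\prod_i x^i_{b_i}$. They leave each $y_{bc}$ unchanged, and so, by (4), each $m_{bc}$. Finally, $p_{abc}$ is $m_{bc}$ times a product of parameters of $W_1$, so they still produce the first distribution. ∎
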